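# A Direct Proof of the Approximation Ratio of Size-Aware Coded Multicast in Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server can reduce its broadcast load by combining subfiles that different users have requested and cached. We consider $K$ users with distinct requests and arbitrary uncoded cache contents, served by clique cover delivery without further splitting of subfiles. Asghari, Ouyang, Nayyar, and Avestimehr showed that their Size-Aware Coded Multicast (SACM) algorithm is within a factor of $1+\ln K$ of the best such delivery. Their proof passes through two other algorithms and ends by invoking Chvátal's theorem on weighted set cover. In this paper, we prove the same guarantee from the definitions, under arbitrary tie-breaking. The proof applies the classical charging idea to SACM itself and consists of one short induction on a clique. Separately, we give instances showing that the worst-case ratio of SACM is at least $\ln K-5$.

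## I. Introduction

A caching network works in two phases. During placement, users store parts of a library of files. During delivery, they announce their requests, and a server supplies the missing parts over a shared link. Coded caching [1], [2] lets one transmission serve several users, each of whom cancels the unwanted terms with the help of its cache.

A widely used way to form these transmissions is clique cover delivery [3], [4], in which every packet is an XOR of subfiles that its recipients can decode at once. Under arbitrary placement the subfiles have different sizes, and a packet is as long as its longest subfile. Asghari, Ouyang, Nayyar, and Avestimehr [5] studied how to minimize the total length of the packets. Their main result [5, Theorem 2] is that an algorithm called Size-Aware Coded Multicast (SACM), which never lists all the cliques, is a $(1+\ln K)$-approximation for $K$ users.

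The argument in [5], which is the only earlier proof of this theorem known to us, has three stages. SACM is first matched with a greedy algorithm that searches all remaining cliques. That algorithm is then matched with the greedy algorithm for weighted set cover. Finally, the ratio is taken from Chvátal [6]. A similar reduction to set cover was used earlier for bounded max-coloring [7, Proposition 2]. Short proofs of Chvátal's bound are available [8], [9], but inserting one of them leaves the first two stages in place.

### A. Our Contribution

We prove the theorem of [5], for the same algorithm and the same model, without a reduction and without using any approximation theorem. The idea is to examine a clique only at the moment when the first of its subfiles is sent. The clique is still intact at that moment, so it can be compared with a packet that SACM actually considers. Deleting that subfile leaves another clique, to which induction applies. The complete proof is Appendix A.

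Dividing the cost of a chosen set among its elements, and bounding the charges by a harmonic sum, is not our idea. It is Chvátal's [6], following the unweighted analyses of Johnson [10], Stein [11], and Lovász [12]. The closest presentations are [8, Section 11.3] and [9]. Our contribution is to arrange this argument so that it applies to SACM as it stands, which removes both auxiliary algorithms and all seven claims used in [5].

We also show that, for every $K$, some placement forces SACM to have a ratio of at least $\ln K-5$. Thus a longer analysis could improve the bound $1+\ln K$ by at most an additive constant. This result is not used in the main proof.

### B. Notation

We largely keep the notation of [5]. The size of a subfile $W$ in bits is $\mathbb B(W)$, and $[K]=\{1,\dots,K\}$. We write $H_q=1+\frac12+\dots+\frac1q$, with $H_0=0$. Comparison with $\int dx/x$ gives $\ln(q+1)\le H_q\le 1+\ln q$ for $q\ge1$.

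### C. Organization

Section II gives the model and the optimization problem. Section III states the algorithm and the results, and compares our proof with the earlier one. Section IV checks the running time, and Section V concludes. The two theorems are proved in the Appendices.

## II. System Model and Problem Formulation

### A. System Model

A server broadcasts to $K$ users over an error-free link. Every user has cached an arbitrary set of bits of the library, and the server knows these sets. Neither the files nor the caches need have equal sizes. As in [5], the requests are distinct, and we number the files so that user $k$ requests $W_k$.

### B. Coded Multicasting Delivery Strategy

Let $W_{k,\mathcal A}$ consist of the bits of $W_k$ cached by exactly the users in $\mathcal A$. The server must deliver the subfiles in

$$\mathcal W=\{W_{k,\mathcal A}:\ k\in[K],\ \mathcal A\subseteq[K]\setminus\{k\},\ \mathbb B(W_{k,\mathcal A})>0\}.$$

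A *clique*, or feasible packet, is a subset of $\mathcal W$ of the form

$$\mathcal P=\{W_{j,\mathcal A_j}: j\in\mathcal T\},\qquad \mathcal T\setminus\{j\}\subseteq\mathcal A_j\ \text{ for all } j\in\mathcal T. \tag{1}$$

We call $\mathcal T\subseteq[K]$ the *user set* of $\mathcal P$. Each user in $\mathcal T$ wants one subfile of $\mathcal P$ and has cached the others, so it can decode from their XOR. These sets are exactly the cliques of the side-information graph of [5]. Shorter subfiles are padded with zeros, and so the size of the packet is

$$\mathbb B(\mathcal P)=\max_{W\in\mathcal P}\mathbb B(W),\qquad \mathbb B(\emptyset)=0. \tag{2}$$

By (1) and (2), a subset of a clique is a clique of no greater size.

### C. Problem Formulation

A *clique cover* is a family $\mathscr C$ of cliques whose union is $\mathcal W$. Its *load* is $\sum_{\mathcal P\in\mathscr C}\mathbb B(\mathcal P)$.

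**Problem 1** (Optimal Clique Cover Delivery Problem [5]). *Given $\mathcal W$, find a clique cover of minimum load.*

We denote this minimum by $\mathrm{OPT}$.

## III. A Direct Analysis for the Optimal Clique Cover Delivery Problem

### A. Size-Aware Coded Multicast

SACM keeps the set $\mathcal E$ of unsent subfiles. In each iteration, it builds at most one candidate packet for each set of users and sends the candidate that carries the most subfiles per bit.

> **Algorithm 1: SACM** [5, Algorithm 2]
>
> **Input:** the set $\mathcal W$ of subfiles.
>
> Set $\mathscr C=\emptyset$ and $\mathcal E=\mathcal W$. While $\mathcal E\ne\emptyset$:
>
> 1. For every nonempty $\mathcal T\subseteq[K]$ and every $j\in\mathcal T$, let $\mathcal L_{j,\mathcal T}=\{W_{j,\mathcal A}\in\mathcal E:\mathcal T\setminus\{j\}\subseteq\mathcal A\}$.
> 2. For every such $\mathcal T$ whose lists $\mathcal L_{j,\mathcal T}$ are all nonempty, form the *candidate* $\mathcal R_{\mathcal T}$ by taking a smallest subfile from each list.
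> 3. Choose a candidate maximizing $|\mathcal T|/\mathbb B(\mathcal R_{\mathcal T})$. Add it to $\mathscr C$ and remove its subfiles from $\mathcal E$.
>
> **Output:** the family $\mathscr C$.

In [5], a set $\mathcal T$ with an empty list receives a packet of infinite size. Such a packet is never chosen, so omitting it does not change the algorithm.

The following theorem contains [5, Theorem 2].

**Theorem 1.** *Consider any instance of Problem 1, and let $d\le K$ be the largest number of subfiles in a clique. However ties are broken, SACM returns a clique cover of load at most*

$$H_d\cdot\mathrm{OPT}\ \le\ (1+\ln K)\cdot\mathrm{OPT}.$$

*Proof.* See Appendix A. ∎

In words, the subfiles of each transmitted packet share its length equally. In any clique $\mathcal Q$, the first subfile to be sent pays at most $\mathbb B(\mathcal Q)/|\mathcal Q|$, and the other subfiles again form a clique.

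**Example 1.** Let $K=2$, and let $\mathcal W$ consist of $W_{1,\{2\}}$ and $W_{2,\{1\}}$, of 10 and 20 bits respectively. They form a clique, so $\mathrm{OPT}=20$. The candidates for $\mathcal T=\{1\}$ and $\mathcal T=\{1,2\}$ tie at one subfile per 10 bits. If SACM takes the former, the first subfile pays $20/2$ and the second then pays $20/1$. The load is $30=H_2\cdot\mathrm{OPT}$.

### B. Comparison to State-of-the-Art

The set cover algorithm of [6] ranks partly covered sets using their original weights. SACM ranks only cliques of unsent subfiles, and only one for each user set. The work in [5] lies in reconciling these two rules. Our proof never compares them, as Table I shows.

**Table I.** The ingredients of the two proofs.

| Proof in [5] | Proof in Appendix A |
|---|---|
| The search over user sets is matched with a search over all cliques (Theorem 1, Claims 5–7). | One inequality, $\mathbb B(\mathcal R_{\mathcal T})\le\mathbb B(\mathcal Q)$, is read off Step 2. |
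| The search over all cliques is matched with greedy set cover at every iteration (Lemma 1, Claims 1–4). | This stage is absent, since only intact cliques are examined. |
| Chvátal's theorem is quoted (Lemma 2). | The induction step (5) is proved in one line. |

Self-contained analyses of greedy covering follow a set through the whole run. They either order its elements by covering time [8], [9], or record how many remain after each iteration and telescope, as in the recent proof for dominating sets in [13]. Unrolling our induction gives the first of these arguments. Because cliques are closed under taking subsets, we need to look at only one iteration.

**Remark 1.** Theorem 1 of [5] is worded as an equality between the sizes of two maximizing cliques. Example 1 shows that, when there are ties, it should be read as an equality between their ratios, which is what its proof establishes. Our argument does not use that theorem.

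The next result shows that the harmonic sum reflects the behavior of the algorithm and is not a loss in the analysis.

**Theorem 2.** *The following hold for Problem 1, however SACM breaks ties.*

1. *For every $d\ge1$ and $\varepsilon>0$, there is an instance with $d(d+1)$ users, whose largest clique has $d$ subfiles, on which the load of SACM is at least $(H_d-\varepsilon)\,\mathrm{OPT}$.*
2. *For every $K\ge4$, there is an instance with $K$ users and $\mathrm{OPT}>0$ on which the load of SACM is at least $(\ln K-5)\,\mathrm{OPT}$.*

*Proof.* See Appendix B. ∎

## IV. Complexity Analysis

Let $\tau_K=|\mathcal W|\le K2^{K-1}$. For completeness, we verify the operation count $O(\tau_KK2^K)$ stated in [5], with arithmetic on sizes at unit cost.

Sort each user's subfiles by size, using $O(\tau_KK)$ operations in total. For each pair $(j,\mathcal T)$, keep a pointer to the first subfile of user $j$ that lies in $\mathcal L_{j,\mathcal T}$. The lists only shrink, so the pointers only advance. Each subfile is passed by at most $2^{K-1}$ pointers, at a cost of $O(K)$ each. Apart from these advances, an iteration takes $O(K2^K)$ operations, and there are at most $\tau_K$ iterations.

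## V. Conclusion

We gave a direct proof that SACM is a $(1+\ln K)$-approximation to the optimal clique cover delivery problem of [5]. It uses only the selection rule of the algorithm and the fact that deleting a subfile from a clique leaves a clique of no greater size. We also showed that this guarantee is within an additive constant of the worst-case ratio of SACM.

## Appendix A: Proof of Theorem 1

As long as some user $k$ has an unsent subfile, the candidate $\mathcal R_{\{k\}}$ exists. Every candidate is a nonempty clique by (1). Hence SACM terminates, and its output $\mathscr C$ partitions $\mathcal W$ into cliques.

For $W\in\mathcal P\in\mathscr C$, define the *price* $c(W)=\mathbb B(\mathcal P)/|\mathcal P|$. Write $c(\mathcal Q)=\sum_{W\in\mathcal Q}c(W)$, so that the load of SACM is $c(\mathcal W)$. We show by induction on $|\mathcal Q|$ that

$$c(\mathcal Q)\le H_{|\mathcal Q|}\,\mathbb B(\mathcal Q)\quad\text{for every clique }\mathcal Q. \tag{3}$$

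The empty clique satisfies (3). Let $\mathcal Q$ be a clique with $q\ge1$ subfiles and user set $\mathcal T$. Consider the first iteration that sends a subfile of $\mathcal Q$, and let $W$ be one such subfile. At the start of this iteration $\mathcal Q\subseteq\mathcal E$, so by (1) every list $\mathcal L_{j,\mathcal T}$, $j\in\mathcal T$, contains a member of $\mathcal Q$. Step 2 therefore forms a candidate with $\mathbb B(\mathcal R_{\mathcal T})\le\mathbb B(\mathcal Q)$, and the choice in Step 3 gives

$$c(W)\le\frac{\mathbb B(\mathcal R_{\mathcal T})}{|\mathcal T|}\le\frac{\mathbb B(\mathcal Q)}{q}. \tag{4}$$

The set $\mathcal Q\setminus\{W\}$ is a clique of size at most $\mathbb B(\mathcal Q)$. By induction,

$$c(\mathcal Q)=c(W)+c(\mathcal Q\setminus\{W\})\le\Big(\frac1q+H_{q-1}\Big)\mathbb B(\mathcal Q)=H_q\,\mathbb B(\mathcal Q), \tag{5}$$

which proves (3).

Prices are positive, so summing (3) over an optimal clique cover $\mathscr O$ gives

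$$c(\mathcal W)\le\sum_{\mathcal Q\in\mathscr O}c(\mathcal Q)\le H_d\cdot\mathrm{OPT}\le(1+\ln K)\cdot\mathrm{OPT}.\qquad∎$$

## Appendix B: Proof of Theorem 2

We realize Johnson's layered set cover instance [10] as a cache placement. The layers may have unequal thickness, in the spirit of [14].

*The instance.* Fix integers $0=n_0<n_1<\dots<n_L$, $K\ge2\sum_r n_r$, and $b>L$. Put $s_r=n_r-n_{r-1}$. Choose disjoint groups of users $\mathcal U_1,\dots,\mathcal U_L$ with $|\mathcal U_r|=n_r$, and let $\mathcal U$ be their union. Assign each user in $\mathcal U$ its own *twin* outside $\mathcal U$. Every user outside $\mathcal U$ needs a single one-bit subfile, cached by nobody, which can only be sent alone.

Let $\mathscr F$ be the family of sets $\mathcal S\subseteq\mathcal U$ with $|\mathcal S\cap\mathcal U_r|=s_r$ for all $r$, and let $m=|\mathscr F|$. For each $\mathcal S\in\mathscr F$, each $r$, and each $k\in\mathcal S\cap\mathcal U_r$, create in *layer* $r$ the subfile

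$$W_{k,\,(\mathcal S\cup\mathcal S'\cup\,\mathcal U_r)\setminus\{k\}}\quad\text{of size } b-r,$$

where $\mathcal S'$ is the set of twins of $\mathcal S$. These subfiles are distinct because $\mathcal S'$ determines $\mathcal S$. By symmetry, each user in $\mathcal U_r$ needs $ms_r/n_r$ of them. The subfiles created from one $\mathcal S$ form a clique, so $\mathrm{OPT}\le mb+K$.

*The run of SACM.* We first check that a clique contained in layers $1,\dots,r$ has at most $n_r$ members. If it lies in a single layer $i$, it has at most $n_i\le n_r$ members. Otherwise, for each $i\le r$ it has a member outside layer $i$. Only $s_i$ users of $\mathcal U_i$ cache that member, so the clique has at most $s_i$ members in layer $i$. Its total is then at most $s_1+\dots+s_r=n_r$.

Suppose that the layers above $r$ have been sent and that every user in $\mathcal U_r$ has an unsent subfile. Then the candidate $\mathcal R_{\mathcal U_r}$ exists and has ratio $n_r/(b-r)$. Any other candidate with users in $\mathcal U$ has a strictly smaller ratio. Indeed, either it lies in layer $r$ and has fewer members, or it meets a lower layer and has greater size and at most $n_r$ members.

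Hence, apart from the one-bit packets, SACM sends layers $L,L-1,\dots,1$ in turn, using $ms_r/n_r$ packets for layer $r$. Its load divided by $\mathrm{OPT}$ is at least

$$\frac{m(b-L)}{mb+K}\sum_{r=1}^L\frac{s_r}{n_r}\ \longrightarrow\ \sum_{r=1}^L\frac{s_r}{n_r}\qquad(b\to\infty). \tag{6}$$

*Part 1.* Take $L=d$, $n_r=r$, and $K=d(d+1)$. The largest clique has $d$ subfiles, and the limit in (6) is $H_d$.

*Part 2.* Put $d=\lfloor K/4\rfloor$, and let $n_1<\dots<n_L=d$ be the distinct positive values of $\lfloor d/i^2\rfloor$ for integers $i\ge1$. Since $\sum_i i^{-2}<2$, we have $2\sum_r n_r\le K$.

For an integer $j$ with $n_{r-1}<j\le n_r$, take $i=\lfloor\sqrt{d/j}\rfloor\ge1$. Then $\lfloor d/i^2\rfloor$ is one of the chosen values and is at least $j$, so $n_r\le d/i^2$. Therefore

$$\frac1{n_r}\ge\frac{(\sqrt{d/j}-1)^2}{d}=\frac1j-\frac2{\sqrt{dj}}+\frac1d.$$

Summing over $j=1,\dots,d$ and using $\sum_{j\le d}j^{-1/2}\le2\sqrt d$, we obtain

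$$\sum_{r=1}^L\frac{s_r}{n_r}\ge H_d-3>\ln\frac K4-3>\ln K-5.$$

Taking $b$ sufficiently large in (6) proves both parts. ∎
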